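# The Optimal Range of the Large $N$ Formula for Mixed Moments of Ginibre Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed moments of the product $X$ of $n$ independent $N\times N$ complex Ginibre matrices, for operators with $m\geq3$ insertions each of $X$ and $X^\dagger$. For every such operator, the relative error of the large $N$ formula is at least $n^2m^2/(45N^2)$. Conversely, for all $n$ and $m\ge 3$ there is an operator whose relative error is at most $(Knm/N)^2$ whenever $N\geq Knm$, with $K$ an absolute constant. For the best operators the formula therefore holds exactly when $nm=o(N)$. This is well beyond the scales $N^{1/2}$ and $N^{2/3}$ at which it fails for the standard families.

## 1 Introduction

The large $N$ limit replaces a matrix integral by a count of planar diagrams. In applications, from gauge theory to signal propagation in neural networks, the operator inside the integral is often long, and one needs to know how long it may be before this count gives the wrong answer. We study this question for the product

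$$X=A_1A_2\cdots A_n$$

of independent $N\times N$ matrices with i.i.d. complex Gaussian entries of variance $1/N$. A *word of degree $m$* is a product $w$ of $m$ letters $X$ and $m$ letters $X^\dagger$ in any order. Writing $\operatorname{tr}=\frac1N\operatorname{Tr}$, its mixed moment and the relative error of the large $N$ value are

$$C_w(N)=\langle\operatorname{tr}w\rangle,\qquad E_w(N)=\frac{C_w(N)}{C_w(\infty)}-1 .$$

Halmagyi and Lal [1] expressed $C_w(\infty)$ as a sum over non-crossing pairings with Fuss-Catalan weights, extending the case $n=1$ studied in [2]. They emphasized that there are exponentially many operators of each degree, and they raised the problem of understanding the first correction in $1/N$.

For a fixed word and fixed $n$, the genus expansion gives $E_w(N)=O(N^{-2})$; see Dubach and Peled [3]. The sharp results for growing words that we know of concern two families. For $X^m(X^\dagger)^m$ with $n=1$, the large $N$ value is accurate exactly when $m=o(N^{1/2})$. This scale is familiar from the BMN limit of gauge theory [4, 5], and Seleznova and Dörnemann [6] have recently extended the analysis to fluctuations. For $(XX^\dagger)^m$, the non-planar diagrams enter at the scale of the spectral edge. This is $m\sim N^{2/3}$ for one matrix [7], and $m\sim(N/n)^{2/3}$ in the work of Liu and Zou [8] on products of real matrices.

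The alternating word admits every non-crossing pairing of its letters, so one might expect it to stay planar the longest. We find that other words do much better, and we determine how much better.

1. For all $n,N\geq1$ and every word of degree $m\geq3$,
$$E_w(N)\geq\frac{n^2m^2}{45N^2}.$$
Equality holds for one word with $n=1$ and $m=3$.

2. There is an absolute constant $K$ such that, for all $n\geq1$ and $m\geq3$, some word of degree $m$ satisfies
$$E_w(N)\leq\Big(\frac{Knm}{N}\Big)^2\qquad\text{for all }N\geq Knm .$$

Thus, when $n$ and $m\geq 3$ depend on $N$, words with $E_w(N)\to0$ exist if and only if $nm/N\to0$. The words in the second statement have the form $UU^\dagger$, where $U$ is a product of the blocks $X$ and $XX^\dagger X$ in an irregular order. We obtain them by averaging over the order. Modifying these words also produces operators which need $N/n$ to be exponentially large in $m$, and operators at the scales in between.

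Some of the tools are old. Raising the genus by gluing vertices of a tree is close in spirit to Chapuy's bijection [9]. Pruning leaves and merging parallel propagators are standard in the enumeration of maps and in the moment method [4, 5, 8, 10, 11]. We also use the observation of [1] that $X$ is Gaussian with a random variance matrix. The new points are an exchange of propagators which works for every word, and a bound in which each handle contributes only two free positions along the operator.

In section 2 we review the genus expansion. Section 3 contains the lower bound (3.4), and section 4 the matching construction. Our main result is (4.11). Section 5 treats operators with larger corrections, and the appendix proves a rough bound which is valid for all words.

## 2 Mixed moments at finite $N$

### 2.1 The genus expansion

Expanding the letters of $w$ gives a cyclic sequence of $2nm$ *factors* $A_i$ and $A_i^\dagger$. A *pairing* is an involution $\pi$ which matches each $A_i$ with an $A_i^\dagger$. The gaps between consecutive factors carry the summation indices. We call them *corners*, and we name each corner by the factor which follows it.

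Let $\gamma$ send each factor to the next one. The propagator identifies the index at the corner $x$ with the index at $\gamma\pi(x)$. The cycles of $\gamma\pi$ are the vertices of a connected graph $\Gamma_\pi$ whose edges are the $nm$ pairs, and the degree of a vertex is its number of corners. This graph has $nm+1-2g$ vertices, where $g$ is the genus of the surface obtained by gluing the sides of a polygon according to $\pi$. Wick's theorem gives

$$C_w(N)=\sum_{g\geq0}c_g(w)N^{-2g},\tag{2.1}$$

where $c_g(w)$ counts the pairings of genus $g$ [3, Theorem 2.2]. We will use three elementary facts.

**(a)** The cycle space of $\Gamma_\pi$ has dimension $2g$, and $\sum_v(\deg v-2)=4g-2$. Genus zero means that $\Gamma_\pi$ is a tree, or equivalently that $\pi$ is non-crossing.

**(b)** A leaf is a corner between two factors which are paired with each other. Deleting or inserting such a pair does not change the genus.

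**(c)** A *ladder* is a string of consecutive factors paired, in reverse order, with another such string. If all inner corners of a string lie at vertices of degree two, the string is one side of a ladder. Changing the length of a ladder, while keeping it non-empty, does not change the genus.

### 2.2 The planar term

The result of [1] can be written

$$c_0(w)=\sum_\sigma\prod_vFC_{n-1}(d_v),\qquad FC_s(d)=\frac1{sd+1}\binom{(s+1)d}{d}.$$

Here $\sigma$ runs over the non-crossing pairings of the letters $X$ with the letters $X^\dagger$, and $d_v$ is the number of corners of the vertex $v$ which follow a letter $X$.

Let $r$ be the number of runs of $X$ in the cyclic word $w$. Kemp, Mahlburg, Rattan and Smyth proved that a balanced bit string with $r$ runs of each symbol, all of length at least $n$, has at least $(n+1)^{r-1}$ non-crossing pairings of ones with zeros [2, Proposition 2.14]. We apply this to the expanded word with the labels $i$ erased. The string between two paired symbols is balanced, which forces their labels to agree. Hence

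$$c_0(w)\geq(n+1)^{r-1}.\tag{2.2}$$

### 2.3 The size of the corrections

Equation (2.1) defines $E_w(N)$ for all real $N>0$, and shows that $N^2E_w(N)$ is non-increasing. We will see that $c_1(w)>0$ for $m\geq3$. There is then a unique number $N_*(w)$ with $E_w(N_*)=1$, and

$$E_w(N)\geq1\quad(N\leq N_*),\qquad\quad E_w(N)\leq(N_*/N)^2\quad(N\geq N_*).\tag{2.3}$$

So $N_*(w)$ is the matrix size at which the large $N$ formula begins to apply to $w$.

In the appendix we show that $C_w(nm)\leq e^{4m}n^{r-1}$ for every word. Since the terms of (2.1) are non-negative,

$$c_g(w)\leq e^{4m}\,n^{r-1}(nm)^{2g}.\tag{2.4}$$

## 3 A lower bound for every operator

### 3.1 Exchanging propagators

Number the letters $X$ of $w$ by $a=1,\dots,m$. Let $x_{a,i}$ be the factor $A_i$ of the $a$-th letter, and put $x_{a,n+1}=\gamma(x_{a,n})$. For $0\leq t\leq n$, let $v_a(t)$ be the vertex containing the corner $x_{a,t+1}$. The edge containing $x_{a,i}$ joins $v_a(i-1)$ to $v_a(i)$. Each letter $X$ thus traces a walk of length $n$, and these walks partition the edges of $\Gamma_\pi$.

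A *site* consists of two letters $\{a,b\}$ and two integers $0\leq s<t\leq n$. Its edges are those containing $x_{a,i}$ or $x_{b,i}$ with $s<i\leq t$. They determine the site. The site is *open* for $\pi$ if

$$v_a(s)\neq v_b(s)\quad\text{and}\quad v_a(t)\neq v_b(t).$$

Let $\tau_i$ be the transposition of $x_{a,i}$ and $x_{b,i}$, and let $\tau=\tau_{s+1}\cdots\tau_t$. The pairing $\pi'=\tau\pi\tau$ exchanges the partners of the two letters along the site. Since $\gamma\tau\gamma^{-1}=\tau_{s+2}\cdots\tau_{t+1}$, we have

$$\tau(\gamma\pi')\tau=\tau_{s+1}\tau_{t+1}\,\gamma\pi .\tag{3.1}$$

Call a set of edges *even* if every vertex has even degree in it. A tree has no non-empty even set. By (a), the graph of a genus one pairing has exactly three.

Suppose that $\pi$ is planar and the site is open. On the right of (3.1), $\tau_{t+1}$ merges the cycles $v_a(t)$ and $v_b(t)$. Then $\tau_{s+1}$ also merges two cycles, unless $\{v_a(s),v_b(s)\}=\{v_a(t),v_b(t)\}$. That equality would make the edges of the site an even set in a tree, so it cannot occur. Therefore $\pi'$ has two vertices fewer than $\pi$, and has genus one.

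In the permutation (3.1), $x_{a,s+1}$ lies in the same cycle as $x_{b,s+1}$, and $x_{a,t+1}$ lies in the same cycle as $x_{b,t+1}$. The map $\tau$ keeps each of these four factors in its cycle: it swaps the first two, and it fixes each of the others unless that factor coincides with one of the first two. The same two relations therefore hold for $\gamma\pi'$. So in $\Gamma_{\pi'}$ the two walks of the site have a common start and a common end, and their edges form a non-empty even set.

The pairing $\pi'$ and the site determine $\pi$. Each genus one pairing is thus obtained at most three times, and

$$3c_1(w)\geq\sum_{\pi\text{ planar}}\#\{\text{sites open for }\pi\}.\tag{3.2}$$

### 3.2 Two or more matrices

Fix a planar pairing and two letters $a,b$. We can have $v_a(t)=v_b(t)$ for at most one $t$, since two such values would give a non-empty even set in a tree. At least $\binom n2$ of the sites on $\{a,b\}$ are therefore open. For $n\geq2$ and $m\geq3$, (3.2) gives

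$$\frac{c_1(w)}{c_0(w)}\geq\frac13\binom n2\binom m2\geq\frac{n^2m^2}{36}.$$

### 3.3 A single matrix

For $n=1$ a given tree may have no open site, so we average. Orient each edge $a$ from $v_a(0)$ to $v_a(1)$. Call two edges *neighbours* if they have the same tail or the same head. The site on $\{a,b\}$ is open exactly when $a$ and $b$ are not neighbours.

Fix $a$. For a planar pairing, let $\mathcal T$ be the subtree formed by the edges which can be reached from $a$ through a chain of neighbours, and let $d$ be its number of edges. Give the vertices of $\Gamma_\pi$ heights so that each edge rises by one. All edges of $\mathcal T$ join the same two heights. Each vertex of $\mathcal T$ is therefore a source or a sink of $\mathcal T$, and the $2d$ letters of $\mathcal T$ alternate between $X$ and $X^\dagger$.

The letters in each gap between consecutive letters of $\mathcal T$ are paired among themselves. The gap is attached to a sink if it follows an $X$, and to a source otherwise. By the maximality of $\mathcal T$, the outside edges which touch $\mathcal T$ point away from its sinks and towards its sources.

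Now keep the pairings in the gaps, and re-pair the $2d$ letters of $\mathcal T$ by any non-crossing pairing. The result is planar. Each gap remains attached to a vertex of the same kind, so the new $\mathcal T$ consists of the same letters. The planar pairings thus split into classes, and in each class $\mathcal T$ runs once through all rooted plane trees with $d$ edges. The root may be placed at any fixed corner.

These trees are counted by the Catalan number $FC_1(d)$. Dividing the branches at the root into a left and a right group shows that the sum of (root degree $+1$) over them is $FC_1(d+1)$. The mean root degree is therefore $3d/(d+2)$. Applying this at both ends of $a$, the mean number of neighbours of $a$ in the class is

$$2\Big(\frac{3d}{d+2}-1\Big)=\frac{4(d-1)}{d+2}\leq\frac{4(m-1)}{m+2}.$$

Summing over $a$, a planar pairing has on average at least $\binom m2\frac{m-2}{m+2}$ open sites. For $m\geq3$, (3.2) gives

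$$\frac{c_1(w)}{c_0(w)}\geq\frac{m(m-1)(m-2)}{6(m+2)}\geq\frac{m^2}{45}.\tag{3.3}$$

Together with section 3.2, this proves that for all $n,N\geq1$ and every word of degree $m\geq3$,

$$\boxed{\,E_w(N)\geq\frac{c_1(w)}{c_0(w)N^2}\geq\frac{n^2m^2}{45N^2}\,}\tag{3.4}$$

### 3.4 Examples

For $n=1$ we have $\langle\operatorname{tr}(XX^\dagger)^3\rangle=5+N^{-2}$, which gives equality in (3.4). The condition $m\geq3$ is needed, since $\langle\operatorname{tr}(XX^\dagger)^2\rangle=2$ for all $N$.

For $n=2$ we have $\langle\operatorname{tr}(XX^\dagger)^3\rangle=12+21N^{-2}+3N^{-4}$. A term of order $1/N$ was reported for this moment in [1], but (2.1) excludes it. The difference comes from the Wishart average $\langle\operatorname{tr}W\operatorname{tr}W^2\rangle$, whose value is $2+4N^{-2}$.

## 4 Operators which attain the optimal range

Put $Y_0=X$ and $Y_1=XX^\dagger X$. For strings $\epsilon,\eta\in\{0,1\}^k$ define

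$$U_\epsilon=Y_{\epsilon_1}\cdots Y_{\epsilon_k},\qquad w_{\epsilon,\eta}=U_\epsilon U_\eta^\dagger .$$

If $|\epsilon|$ is the number of ones in $\epsilon$, this word has $m=k+|\epsilon|+|\eta|$ and $r=1+|\epsilon|+|\eta|$. We call the blocks of $U_\epsilon$ *upper* and those of $U_\eta^\dagger$ *lower*, and number both by their positions in the strings. The two corners between $U_\epsilon$ and $U_\eta^\dagger$ are the *end corners*.

The motivation for this choice is as follows. In $X^k(X^\dagger)^k$ a handle can exchange two stretches of any length, which gives of order $k^4$ diagrams. If $\epsilon$ is irregular, displacing a long stretch of $w_{\epsilon,\epsilon}$ should be exponentially costly, leaving only the two positions free. We now prove this at every genus.

### 4.1 Reduced diagrams

Fix a pairing and an upper block $XX^\dagger X$. Let $p$ be the largest number such that the first $p$ factors of $X^\dagger$ form a ladder with the last $p$ factors of the left $X$. Define $q$ in the same way from the last factors of $X^\dagger$ and the first factors of the right $X$. Then $p+q\leq n$.

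Delete these $p+q$ pairs, which preserves the genus by (b). In the $n+1$ cases with $p+q=n$, the block becomes $X$. Otherwise it becomes

$$Z_{ij}=A_1\cdots A_j\;A_j^\dagger\cdots A_i^\dagger\;A_i\cdots A_n,\qquad i=q+1\leq j=n-p,$$

and no two adjacent factors of it are paired. We treat the lower blocks in the same way.

Let $\mathcal Z$ consist of $X$ and the $\binom{n+1}2$ strings $Z_{ij}$. A *reduced diagram* of length $k$ is a choice of labels $z,z'\in\mathcal Z^k$, together with a pairing of $z_1\cdots z_k(z'_1\cdots z'_k)^\dagger$ in which no two adjacent factors of the same block are paired. Let $\mathcal D_{k,g}$ be the set of those with genus $g$. The form of the blocks gives two further facts.

**(d)** The string $A_nA_1$ occurs exactly at the boundaries between upper blocks, and $A_1^\dagger A_n^\dagger$ occurs exactly at the boundaries between lower blocks.

**(e)** A reduced diagram can have leaves only at the two end corners.

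The deletion can be undone in one way for a label $Z_{ij}$, and in $n+1$ ways for a label $X$ which came from $Y_1$. To record these multiplicities, set

$$F=(n+1)^2+\binom{n+1}2=FC_n(3),\qquad\alpha=\frac{n+1}{\sqrt F},\qquad\frac23<\alpha^2\leq\frac45,$$

and define two unit vectors in $\mathbb R^{\mathcal Z}$ by

$$y_0(X)=1,\quad y_0(Z_{ij})=0,\qquad\quad y_1(X)=\alpha,\quad y_1(Z_{ij})=F^{-1/2}.$$

We then have the exact identity

$$\hat c_g(\epsilon,\eta):=\frac{c_g(w_{\epsilon,\eta})}{F^{(|\epsilon|+|\eta|)/2}}=\sum_{\mathcal D_{k,g}}\ \prod_{j=1}^ky_{\epsilon_j}(z_j)\,y_{\eta_j}(z'_j).\tag{4.1}$$

By (e), the tree of a planar reduced diagram is a path between the end corners. The diagram is then a single ladder, and $z=z'$ by (d). Since $y_0\cdot y_1=\alpha$,

$$\hat c_0(\epsilon,\eta)=\alpha^{\#\{j:\ \epsilon_j\neq\eta_j\}}.\tag{4.2}$$

In particular $c_0(w_{\epsilon,\epsilon})=F^{|\epsilon|}$. Averaging (4.1) over $\epsilon=\eta$ gives

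$$S_g:=2^{-k}\sum_\epsilon\frac{c_g(w_{\epsilon,\epsilon})}{c_0(w_{\epsilon,\epsilon})}=\sum_{\mathcal D_{k,g}}\ \prod_{j=1}^k\rho(z_j,z'_j),\qquad\rho=\tfrac12\big(y_0y_0^T+y_1y_1^T\big).\tag{4.3}$$

The matrix $\rho$ is positive semidefinite, has non-negative entries, and satisfies

$$\operatorname{Tr}\rho=1,\qquad\operatorname{Tr}\rho^2=\frac{1+\alpha^2}2\leq\theta^2,\qquad\theta=\sqrt{9/10}.\tag{4.4}$$

### 4.2 Strips

Fix a reduced diagram of genus $g\geq1$. The upper block $a$ is *matched* to the lower block $b$ if the two blocks form a ladder, in which case $z_a=z'_b$. A *strip* is a maximal sequence of matched pairs

$$(a,b),\ (a+1,b+1),\ \dots,\ (a+\ell-1,b+\ell-1).$$

It has length $\ell$, and it is *straight* if $a=b$. We need two bounds on the number of strips.

**All strips.** Call a corner *bad* if its vertex has degree at least three or contains an end corner. By (a) and (e), the sum of $\deg v-2$ over the vertices of degree at least three is at most $4g$. These vertices therefore have at most $12g$ corners, and there are at most $12g+4\leq16g$ bad corners in all. Call a block bad if it has a bad corner inside it or on its boundary. There are at most $32g$ bad blocks.

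Suppose that the upper block $a$ is not bad. By (c), this block and its two adjacent factors, $A_nz_aA_1$, form a ladder with a string $A_1^\dagger z_a^\dagger A_n^\dagger$, and no end corner lies inside that string. By (d), its middle part is exactly one lower block. So $a$ is matched, say to $b$. The ladder includes the last factor of block $a-1$, so if that block is also matched, it is matched to $b-1$.

Thus every unmatched upper block is bad. Moreover, each strip either contains the last upper block or is followed by a bad upper block. It follows that

$$B:=\#\{\text{unmatched upper blocks}\}+\#\{\text{strips}\}\leq64g+1\leq65g.\tag{4.5}$$

Clearly also $B\leq k$.

**Straight strips.** We claim that the number $f$ of straight strips satisfies

$$f\leq2g+1.\tag{4.6}$$

Let them start at $a_1<\dots<a_f$. By maximality, $a_{i+1}\geq a_i+2$. In each of them take the first upper factor and its partner. These $f$ pairs are nested. Contracting them by the rule $\operatorname{tr}(APA^\dagger Q)\to\operatorname{tr}P\operatorname{tr}Q$ turns the trace into a product of $f+1$ normalized traces. The remaining pairs evaluate this product to $N^{-2g}$.

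These remaining pairs glue the $f+1$ polygons into closed surfaces. A connected surface of genus $h$ made from $j$ polygons contributes $N^{2-2h-2j}$, where an empty trace counts as $j=1$, $h=0$. Hence

$$g=\sum_{\text{surfaces}}(h+j-1).$$

We have $j\leq2(h+j-1)$ unless $(j,h)=(1,0)$. So all but at most $2g$ of the polygons are glued to themselves to form a sphere.

Consider the polygon between the cuts at $a_i$ and $a_{i+1}$. If it formed a sphere on its own, its graph would be a tree. By (e), the only possible leaves are the two corners created by the cuts, so the upper and lower parts of the polygon would form a ladder. By (d), every position from $a_i$ to $a_{i+1}-1$ would then be matched to itself, and the two strips would be one. None of these $f-1$ polygons can therefore form a sphere on its own, which proves (4.6).

### 4.3 Summing the diagrams

Replace each strip by a single matched pair of blocks labelled $X$. By (c), the result is a diagram in $\mathcal D_{B,g}$, which we call the *skeleton*. Its matched pairs are exactly the collapsed strips. The original diagram is determined by its skeleton, the lengths of its strips, and the labels of its matched blocks. We sum (4.3) over these data in reverse order.

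**The labels.** Fix the skeleton and the lengths. Link the upper block $j$ to the lower block $j$, with weight $\rho(z_j,z'_j)$. Also link each matched pair, whose two labels are equal. The links split the $2k$ blocks into cycles and paths, and the ends of the paths are the unmatched blocks. The sum over the labels of the matched blocks factorizes accordingly.

A cycle with $c$ matched pairs contributes $\operatorname{Tr}\rho^c$. The case $c=1$ occurs exactly for the pairs in straight strips, and gives $1$. For $c\geq2$, (4.4) gives $\operatorname{Tr}\rho^c\leq\theta^c$.

A path with $c\geq0$ matched pairs and end labels $z,z'$ contributes $\rho^{c+1}(z,z')$. Since $\rho^{c+1}=\rho^{1/2}\rho^c\rho^{1/2}$ and $\|\rho\|\leq\theta$,

$$\rho^{c+1}(z,z')\leq\theta^c\sqrt{\rho(z,z)\rho(z',z')}\leq\theta^c\,y(z)\,y(z'),\qquad y:=y_0+y_1 .$$

Let $\Lambda$ be the total length of the strips which are not straight. As $y(X)\geq1$, the sum over labels is at most

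$$\theta^\Lambda\prod_{\text{blocks }z\text{ of the skeleton}}y(z).\tag{4.7}$$

**The lengths.** First choose which strips are to be straight. The sum of $\theta^\Lambda$ over the lengths of the others gives a factor $\theta/(1-\theta)<19$ for each of them. Together with the initial choice, this is at most $20^B$.

The lengths of the $f$ straight strips now have a prescribed sum, which is at most $k$. There are at most $\binom k{f-1}$ choices, or at most one if $f=0$. By (4.6), only $j=f-1\leq2g$ can occur, and then

$$\binom kj\leq\frac{B^j}{j!}\Big(\frac kB\Big)^j\leq e^B\Big(\frac kB\Big)^{2g}.$$

The sum of $\theta^\Lambda$ over all lengths is therefore at most $(20e)^B(k/B)^{2g}$.

**The skeleton.** Expand $y=y_0+y_1$ in (4.7) and apply (4.1) with $B$ in place of $k$:

$$\sum_{\mathcal D_{B,g}}\ \prod_{j=1}^By(z_j)\,y(z'_j)=\sum_{\epsilon,\eta\in\{0,1\}^B}\hat c_g(\epsilon,\eta)\leq4^Be^{12B}(3nB)^{2g}.$$

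The last step is (2.4), with $m\leq3B$, $r-1=|\epsilon|+|\eta|$ and $\sqrt F\geq n$.

When we multiply these estimates, the powers $B^{2g}$ cancel. Using (4.5), we find that for all $n,k,g\geq1$,

$$S_g\leq(3nk)^{2g}\sum_{B=1}^{65g}(80e^{13})^B\leq(K_0nk)^{2g},\qquad K_0=3(80e^{13})^{33}.\tag{4.8}$$

Write $E_\epsilon$ for $E_{w_{\epsilon,\epsilon}}$. Summing over the genus gives, for all $n,k\geq1$ and $N>K_0nk$,

$$\boxed{\,2^{-k}\sum_{\epsilon\in\{0,1\}^k}E_\epsilon(N)\leq\frac{(K_0nk)^2}{N^2-(K_0nk)^2}\,}\tag{4.9}$$

Each $E_\epsilon$ is non-negative. If $nk/N\to0$, Markov's inequality therefore gives

$$\langle\operatorname{tr}U_\epsilon U_\epsilon^\dagger\rangle=(1+o(1))\,FC_n(3)^{|\epsilon|}$$

for all but a vanishing fraction of the $2^k$ strings. Taking $N=5K_0nk$ instead, we see that

$$E_\epsilon(5K_0nk)\leq1\quad\text{for at least a fraction }\tfrac{23}{24}\text{ of the strings.}\tag{4.10}$$

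### 4.4 Operators of a prescribed degree

Let $\epsilon$ be the concatenation of $\epsilon'$ and $\epsilon''$. Consider the pairings of $U_{\epsilon'}U_{\epsilon''}U_{\epsilon''}^\dagger U_{\epsilon'}^\dagger$ in which the middle part $U_{\epsilon''}U_{\epsilon''}^\dagger$ is paired within itself. Their graphs consist of two graphs joined at a vertex, so the genera add. Since the planar values multiply,

$$1+E_\epsilon\geq(1+E_{\epsilon'})(1+E_{\epsilon''}).$$

Passing to a consecutive substring can therefore only decrease the relative error.

Given $m\geq3$, take $k=m+2$. A quarter of all strings begin with $00$, so one of these satisfies (4.10). Each symbol of a string adds $1$ or $3$ to the degree of its word. Some prefix thus has degree $m$, $m+1$ or $m+2$, and removing up to two leading zeros leaves degree exactly $m$. The resulting word has $N_*\leq5K_0n(m+2)\leq Knm$, where $K=10K_0$.

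Combining this with (3.4), we obtain our main result. For all $n\geq1$ and $m\geq3$,

$$\boxed{\,\frac{nm}{\sqrt{45}}\ \leq\ \min_{\deg w=m}N_*(w)\ \leq\ Knm\,}\tag{4.11}$$

By (2.3), a minimizing word has $E_w(N)\leq(Knm/N)^2$ for all $N\geq Knm$.

## 5 Operators with larger corrections

### 5.1 An example with an exponentially large correction

Let $\ell\geq2$ and $\xi,\zeta\in\{0,1\}^\ell$. Take the strings $\epsilon=0\,\xi\,0^{\ell+1}$ and $\eta=0^{\ell+1}\zeta\,0$, whose ones lie at disjoint positions. Write $X=L_pR_p$ with $L_p=A_1\cdots A_p$. For any $p,q\in\{1,\dots,n\}$ we have

$$\begin{aligned}
U_\epsilon&=L_q\,[R_qU_\xi L_p]\,[R_pX^{\ell-2}L_q]\,[R_qL_p]\,R_p,\\
U_\eta&=L_q\,[R_qL_p]\,[R_pX^{\ell-2}L_q]\,[R_qU_\zeta L_p]\,R_p .
\end{aligned}$$

The three brackets appear in opposite orders on the two lines. Pair the factors of $U_\xi$ and $U_\zeta^\dagger$ by any planar pairing of $w_{\xi,\zeta}$, and pair all other corresponding pieces as ladders.

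After the deletions of section 4.1, each bracket is one side of a non-empty ladder. The two outer ladders can be removed by (b). By (c), what remains has the genus of a hexagon with opposite sides glued, which is one. The maximal ladders at the two end corners have lengths $q$ and $n-p$, so different choices of $(p,q)$ give different pairings. Hence $c_1(w_{\epsilon,\eta})\geq n^2c_0(w_{\xi,\zeta})$, and (4.2) gives

$$N_*(w_{\epsilon,\eta})^2\geq\frac{c_1(w_{\epsilon,\eta})}{c_0(w_{\epsilon,\eta})}\geq n^2\alpha^{-2\,\xi\cdot\zeta}\geq n^2(5/4)^{\xi\cdot\zeta}.\tag{5.1}$$

For $\xi=\zeta=1^\ell$ the degree is $4\ell+2$. Prefixing a zero to both $\epsilon$ and $\eta$ raises the degree by one, preserves $c_0$, and does not decrease $c_1$. In the other direction, (2.2) and the appendix give $E_w(nm)\leq e^{4m}$ for every word, and $N^2E_w(N)$ is non-increasing. So for all $n\geq1$ and $m\geq10$,

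$$\boxed{\,n\,(5/4)^{(m-5)/8}\ \leq\ \max_{\deg w=m}N_*(w)\ \leq\ nm\,e^{2m}\,}\tag{5.2}$$

For the worst operators, the large $N$ formula therefore fails once $m$ is of order $\log(N/n)$.

### 5.2 The intermediate scales

Let $k=2\ell+2$ with $\ell\geq2$. For $\epsilon\in\{0,1\}^k$ put $\xi=(\epsilon_2,\dots,\epsilon_{\ell+1})$ and $\zeta=(\epsilon_{\ell+2},\dots,\epsilon_{2\ell+1})$. The number $\xi\cdot\zeta$ lies in $[0,\ell]$ and has mean $\ell/4$, so it is at least $\ell/8$ for at least a seventh of the strings. Choose one of these which also satisfies (4.10).

Starting from the pair $(\epsilon,\epsilon)$, change ones to zeros one at a time until the pair of section 5.1 is reached. The first word has $N_*\leq5K_0nk$. By (5.1), the last has $N_*\geq n(5/4)^{\ell/16}$.

Since $y_0\leq y_1/\alpha$ entrywise, each step multiplies every $\hat c_g$ in (4.1) by at most $1/\alpha$. By (4.2), it multiplies $\hat c_0$ by at least $\alpha$. So $E_w(N)$ grows by a factor of at most $\alpha^{-2}<3/2$, and by (2.3), $N_*$ grows by a factor of less than $2$.

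Consequently, for every $\nu$ with

$$5K_0nk\leq\nu\leq n(5/4)^{\ell/16},$$

there is a word of degree between $k$ and $3k$ with $\nu\leq N_*(w)\leq2\nu$. It is the first word in the sequence with $N_*\geq\nu$.

## 6 Discussion

The matrix size needed for the large $N$ formula of [1] depends strongly on the order of the letters. It is of order $nm$ for the best operators of degree $m$, and it is $ne^{\Theta(m)}$ for the worst. The lower bound (3.4) shows that no choice of operators can extend the formula beyond $nm=o(N)$, and (4.9) shows that exponentially many operators reach this range.

Several questions remain. Our constant $K$ is very large, and we have not determined the asymptotic minimum of $c_1(w)/(m^2c_0(w))$. The good strings were found by averaging, and an explicit one would be welcome. Our results concern expectation values for complex matrices, so fluctuations and real matrices need a separate analysis. Finally, we do not know the order of $N_*(w)$ for a word chosen uniformly among all words of degree $m$.

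## Appendix: A bound for all words

We prove that $C_w(nm)\leq e^{4m}n^{r-1}$, using the variance matrix description of [1].

Let $G$ be a product of $s\geq0$ independent Ginibre matrices of size $N$, and put

$$P=\prod_{j=0}^{m-1}\Big(1+\frac jN\Big)\leq e^{m^2/(2N)}.$$

For a unit vector $u$, the variable $\|Gu\|^2$ is a product of $s$ independent Gamma variables with shape $N$ and mean one. Hence $\langle\|Gu\|^{2m}\rangle=P^s$.

Now average over $u$ on the unit sphere. The mean of $\|Gu\|^2$ is $\operatorname{tr}G^\dagger G$. If $u_0$ is a top right singular vector of $G$, then $\|Gu\|\geq\|G\|\,|u_0^\dagger u|$, and the mean of $|u_0^\dagger u|^{2m}$ is $m!/(N^mP)$. Using Jensen's inequality and $m!\geq(m/e)^m$, we get

$$\big\langle(\operatorname{tr}G^\dagger G)^m\big\rangle\leq P^s,\qquad\big\langle\|G\|^{2m}\big\rangle\leq(eN/m)^mP^{s+1}.\tag{A.1}$$

Write $X=A_1G$ with $s=n-1$, and set $W=G^\dagger G$. Given $G$, the matrix $X$ is Gaussian with propagator $\langle X_{ij}X^\dagger_{kl}\rangle=\delta_{il}W_{kj}/N$. Wick's theorem for $A_1$ alone gives

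$$C_w(N)=\sum_\sigma N^{-2h(\sigma)}\Big\langle\prod_v\operatorname{tr}W^{d_v}\Big\rangle.\tag{A.2}$$

Here $\sigma$ runs over all $m!$ pairings of the unexpanded letters, $h(\sigma)$ is the genus, and $d_v$ is as in section 2.2, so that $\sum_vd_v=m$.

If $d_v=0$, no corner of $v$ follows an $X$. Then no corner of $v$ precedes an $X^\dagger$ either, since such a corner is glued to one which follows an $X$. All corners of $v$ are thus among the $r$ corners of the form $X^\dagger X$. The number $t$ of vertices with $d_v\geq1$ therefore satisfies $t\geq m+1-2h-r$.

Set $N=nm$, so that $P^n\leq e^{m/2}$. The inequality $\operatorname{tr}W^d\leq\|W\|^{d-1}\operatorname{tr}W$ for $d\geq1$, Hölder's inequality and (A.1) give

$$\Big\langle\prod_v\operatorname{tr}W^{d_v}\Big\rangle\leq\big\langle\|W\|^{m-t}(\operatorname{tr}W)^t\big\rangle\leq e^{m/2}(en)^{m-t}\leq e^{3m/2}\,n^{r-1+2h}.$$

Substituting in (A.2),

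$$C_w(nm)\leq e^{3m/2}\,n^{r-1}\sum_\sigma m^{-2h(\sigma)}.$$

The last sum is the moment of the same word in a single Ginibre matrix of size $m$. By (A.1) with $s=1$ and $N=m$, it is at most $e^{2m}$. This proves the bound.
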